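# EFFICIENT ESTIMATION OF AN ANALYTIC DENSITY IN THE INTERIOR PROBLEM OF TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

We study emission tomography in $\mathbb R^N$ when, among $n$ random hyperplanes, only those within distance $r$ of a point $x$ are recorded. The Fourier transform of the density $f$ decreases exponentially at a known rate $\gamma$, and no tail condition is imposed on $f$. We find the exact asymptotics of the minimax quadratic risk for $f(x)$, for fixed or growing $r$. In odd dimension, over densities whose backprojection at $x$ is not too small, the complete-data risk is multiplied by a power of an arithmetic–geometric mean. In even dimension and for fixed $r$, the minimax root mean squared error is of order $(\log\log n)^{-N}$. In the plane it is equivalent to $(4\gamma\log\log n)^{-2}$. Complete-data efficiency requires only $r\to\infty$ in odd dimension, but a radius $n^{1/(2N)}$, up to a logarithmic factor, in even dimension.

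*AMS subject classifications.* 44A12, 62G05, 62C20.

*Key words and phrases.* Radon transform, interior problem, analytic continuation, exact minimax constants.

**1. Introduction.** In emission tomography one observes random hyperplanes, each passing through an unobserved point with density $f$. When the object is larger than the field of view, only the hyperplanes meeting a certain ball are recorded. Recovering $f$ inside this ball is called the interior problem. The inversion of the Radon transform is local in odd dimension. In even dimension it is not, and the interior data do not determine a general smooth function; see Natterer [(1986), Chapter VI] and Maass (1992).

The minimax theory of this model has been developed for complete data, starting with Johnstone and Silverman (1990). For densities with exponentially decreasing Fourier transform, Cavalier (2000) proved that the quadratic risk at a point has order $(\log n)^{2N-1}/n$ and found the exact constant. Guţă and Artiles (2007) obtained a similar result in quantum tomography. Brenner Miguel and Steck (2023) treated adaptation on Sobolev classes. All these estimators use hyperplanes at every distance from the point of interest.

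We ask how far Cavalier's result can be improved by dispensing with the distant hyperplanes. His class is a favorable one for this question: the projections are analytic, so the interior data determine them in every dimension. We show that the answer nevertheless depends on the parity of $N$. In odd dimension a fixed field of view costs an explicit constant factor. In even dimension it turns an almost parametric rate into a power of $\log\log n$. We obtain the exact constant in both cases, and also throughout the transition to complete data.

Uniqueness and stability in the interior problem are known under other prior information, such as a known subregion [Kudo, Courdurier, Noo and Defrise (2008)] or a polynomial form in the region of interest [Katsevich, Katsevich and Wang (2012)]. The closest statistical work is that of Ibragimov (2006, 2007), on analytic densities observed directly in a bounded set. We know of no earlier exact minimax asymptotics for the interior problem.

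Several ideas used below are classical. The exponential loss of accuracy of analytic continuation along a strip is quantified in Trefethen (2020). Our continuation formula is of Carleman type [Aizenberg (1993)], and elliptic integrals are customary in the recovery of analytic functions [Osipenko (2000)]. The pairing of an affine estimator with two indistinguishable objects follows the principle of optimal recovery [Donoho (1994)]. The use of the van Trees inequality follows Golubev and Levit (1996) and Cavalier (2000). The main new steps are the explicit solution of an extremal problem for interior data in every even dimension, and the construction of analytic densities that realize it at distance of order $\log\log n$.

Section 2 describes the model and the estimators. Theorem 1 bounds their risk, and Theorem 2 gives the matching lower bound. The proofs are in Section 3.

**2. Problem statement and results.** Let $N\ge2$. Write $Rf(s,u)$ for the integral of $f$ over $\{v:(v,s)=u\}$, $\rho_N$ for the area of $S^{N-1}$, and $\hat f(\omega)=\int f(v)e^{i(v,\omega)}dv$. Fix $\gamma,L>0$. The class $\mathscr A$ consists of the continuous, strictly positive probability densities such that

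$$\|f\|_\gamma^2=(2\pi)^{-N}\int_{\mathbb R^N}|\hat f(\omega)|^2e^{2\gamma|\omega|}\,d\omega\le L. \tag{1}$$

Let $(S_i,U_i)$, $i\le n$, be i.i.d. with density $Rf/\rho_N$. Fix $x\in\mathbb R^N$ and put $Y_i=U_i-(S_i,x)$. The pair $(S_i,U_i)$ is observed if $|Y_i|\le r_n$ and is lost otherwise. The number $n$ is known. The value $r_n=\infty$ is allowed and gives complete data.

Put $R^\#Rf(x)=\int_{S^{N-1}}Rf(s,(s,x))\,ds$ and $\mathscr A_n=\{f\in\mathscr A:R^\#Rf(x)\ge\alpha_n\}$. We assume throughout that

$$r_n\to r_\infty\in(0,\infty],\qquad \alpha_n\to0,\qquad \alpha_n\log n\to\infty. \tag{2}$$

Set

$$T=\frac{\log n}{2\gamma},\qquad c_N=\frac{\rho_N}{2(2\pi)^{N-1}},\qquad V_N=\frac{c_N^2}{\pi(2N-1)}.$$

The complete-data risk in Theorem 1 of Cavalier (2000) is

$$\psi_n^2(f)=V_N\,\frac{R^\#Rf(x)}{\rho_N}\,\frac{T^{2N-1}}{n}. \tag{3}$$

Two further constants describe the effect of the lost data. The first is

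$$\Lambda(r)=\operatorname{AGM}\Big(1,\coth\frac{\pi r}{2\gamma}\Big),\qquad \Lambda(\infty)=1,$$

where AGM is the arithmetic–geometric mean. For the second, let $N=2m$. Let $\mathscr V$ be the span of $1,\theta,\sin\theta,\dots,\sin(m-1)\theta$ on $[0,\pi]$, and define

$$\mathcal E_m=\min_{g\in\mathscr V}\max_{0\le\theta\le\pi}|\sin m\theta-g(\theta)|,\qquad \kappa_N=\frac{8\,(m-1)!}{(4\pi)^{m+1}}\,\mathcal E_m. \tag{4}$$

In particular $\mathcal E_1=1/2$ and $\kappa_2=1/(4\pi^2)$. Our normalization is

$$\Psi_n^2(f)=\begin{cases}\Lambda(r_n)^{2N-1}\,\psi_n^2(f),&N\text{ odd},\\[2pt] \psi_n^2(f)+\kappa_N^2D_n^{-2N},&N\text{ even},\end{cases}\qquad D_n=r_n+\frac{2\gamma}{\pi}\log\log n. \tag{5}$$

The constant $\kappa_N$ comes from a deterministic problem. Let $q_N=\rho_{N-1}/\rho_N$. For a bounded even function $\chi$, the mean of $\chi((s,v))$ over $s\in S^{N-1}$, when $|v|=y$, is

$$A\chi(y)=q_N\int_{-1}^1\chi(yt)(1-t^2)^{(N-3)/2}dt.$$

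For a finite signed measure $\nu$ with no atom at the origin, put

$$\bar R\nu(u)=q_N\int_{|v|>|u|}|v|^{2-N}(|v|^2-u^2)^{(N-3)/2}\,\nu(dv). \tag{6}$$

This is the Radon transform of $\nu$ averaged over directions, and $\int\chi\,\bar R\nu\,du=\int A\chi(|v|)\,\nu(dv)$. Finally, let $b_N=(-1)^m(N-1)!\,\rho_N(2\pi)^{-N}$ for $N=2m$.

LEMMA 1. *Let $N=2m$.*

(i) *For every $\varepsilon>0$ there are a bounded even function $\chi$ and a number $\beta$ such that $\chi(u)=b_Nu^{-N}+\beta$ for $|u|>1$ and $\sup_{y>0}|A\chi(y)|\le\kappa_N+\varepsilon$.*

(ii) *There is a rotation invariant signed measure $\nu$, whose positive and negative parts have mass at most $1$, such that $\bar R\nu=0$ on $(-1,1)$. It consists of $m$ uniform layers on spheres of radii greater than $1$, and of a continuous integrable density on the open unit ball which equals $2\kappa_N$ at the origin.*

In the plane, $\nu$ is the function $\pi^{-2}(1-|v|^2)^{-1/2}(2-|v|^2)^{-1}$ on the unit disc, minus the uniform probability on the circle of radius $\sqrt2$.

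We now construct the estimators. Fix $a>0$, put $k=\tanh(\pi a/2\gamma)$, and let $K,K'$ be the complete elliptic integrals of moduli $k$ and $\sqrt{1-k^2}$. The Schwarz–Christoffel integral

$$\Theta(z)=\frac\pi K\int_0^{\tanh(\pi z/2\gamma)}\frac{dw}{\sqrt{(k^2-w^2)(1-w^2)}} \tag{7}$$

maps $\{0<\operatorname{Im}z<\gamma\}$ conformally onto the rectangle $(-\pi,\pi)\times(0,\ell)$, where $\ell=\pi K'/K$. It sends $[-a,a]$ to the bottom side, the rest of the real axis to the vertical sides, and the line $\operatorname{Im}z=\gamma$ to the top side. Gauss's formula $K'=\pi/(2\operatorname{AGM}(1,k))$ gives

$$\Theta'(0)=\ell\,\Lambda(a)/\gamma. \tag{8}$$

For $\mu\ge1$ define

$$G_\mu(u)=\varpi(u)\,\frac{\sin\mu\Theta(u)}{\pi u}\,I(|u|\le a),\qquad \varpi(u)=(1-u^2/a^2)^Ne^{-u^2}.$$

For odd $N$, take $a<r_\infty$ and $M=\lceil(\log n)/2\ell\rceil$, and define

$$f_n^*=\frac{(-1)^{(N-1)/2}c_N}{n}\sum_{|Y_i|\le r_n}G_M^{(N-1)}(Y_i). \tag{9}$$

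For even $N$, take $a<r_\infty/2$, $M=\lceil(\log n)/4\ell\rceil$ and $\varepsilon>0$. Choose a smooth even function $0\le\varphi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-1-\varepsilon,1+\varepsilon]$. The filter is

$$F_T(u)=\frac{c_N}{2\pi}\int_{\mathbb R}|t|^{N-1}\varphi(t/T)e^{-itu}dt.$$

If $r_n=\infty$, put $f_n^*=n^{-1}\sum_iF_T(Y_i)$. Otherwise we extrapolate the density of $Y_i$ from $r_n$ up to

$$d_n=D_n-\frac{4\gamma}\pi\log\log\log n.$$

For this purpose use the real kernels

$$B_z(u)=e^{-iM\Theta(z)}e^{-(u-z)^2}\,\frac{\sin M\Theta(u)}{\pi(u-z)}\,I(|u|\le a),\qquad z\ge2a.$$

With $u_n=r_n-2a$, put $\tilde p(z)=n^{-1}\sum_iB_{z-u_n}(Y_i-u_n)$ for $z\ge r_n$. For large $n$ this involves only recorded data.

Take $\chi,\beta$ from Lemma 1, and set

$$\chi_n(u)=d_n^{-N}\chi(u/d_n),\qquad \Delta_n(u)=b_Nu^{-N}+\beta d_n^{-N}-\chi_n(u).$$

If $n_0$ is the number of lost observations, the estimator is

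$$f_n^*=\frac1n\sum_{|Y_i|\le r_n}(F_T-\chi_n)(Y_i)-\beta d_n^{-N}\frac{n_0}n+2\int_{r_n}^{d_n}\Delta_n(z)\tilde p(z)\,dz. \tag{10}$$

Neither estimator depends on $L$.

THEOREM 1. *Assume (2), and let $\delta>0$. For a suitable choice of $a$ when $N$ is odd, and of $\varepsilon$ when $N$ is even,*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr A_n}\mathrm E_f\Big[\Big(\frac{f_n^*-f(x)}{\Psi_n(f)}\Big)^2\Big]\le1+\delta.$$

The next theorem shows that neither the rates nor the constants can be improved. Here and below, $\bar f_n$ ranges over all estimators based on the recorded data.

THEOREM 2. *Under (2),*

$$\liminf_{n\to\infty}\ \inf_{\bar f_n}\ \sup_{f\in\mathscr A_n}\mathrm E_f\Big[\Big(\frac{\bar f_n-f(x)}{\Psi_n(f)}\Big)^2\Big]\ge1.$$

To compare with complete data, put

$$\mathcal R_n=\inf_{\bar f_n}\sup_{f\in\mathscr A_n}\psi_n^{-2}(f)\,\mathrm E_f(\bar f_n-f(x))^2.$$

COROLLARY. *Assume (2).*

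(i) *If $N$ is odd, then $\mathcal R_n\to\Lambda(r_\infty)^{2N-1}$. This limit equals $1$ if and only if $r_\infty=\infty$.*

(ii) *If $N$ is even and $r_\infty<\infty$, then, over the whole class $\mathscr A$,*

$$\inf_{\bar f_n}\sup_{f\in\mathscr A}\big(\mathrm E_f(\bar f_n-f(x))^2\big)^{1/2}\sim\kappa_N\Big(\frac{\pi}{2\gamma\log\log n}\Big)^N.$$

(iii) *Let $N$ be even and $t_n=r_n^{2N}(\log n)^{2N-1}/n$. For $\mathcal R_n\to1$ it is necessary that $t_n\to\infty$, and sufficient that $\alpha_nt_n\to\infty$.*

REMARK 1. For $N=3$ and $r=\gamma$, the factor in (i) is about $1.24$. For $N=2$, the right side of (ii) is $(4\gamma\log\log n)^{-2}$, whatever $r_\infty$ and $L$. Since enlarging the field of view can only reduce the risk, (ii) holds for every fixed bounded field of view with $x$ in its interior.

REMARK 2. Lemma 1 also gives the exact size of the nonuniqueness in the interior problem. Let $N$ be even, and let $f,g$ be continuous nonnegative functions of integral at most $1$. If their Radon transforms agree on the hyperplanes within distance $r$ of $x$, then $|f(x)-g(x)|\le2\kappa_Nr^{-N}$, and the constant is sharp. Thus, in (5), analyticity has the effect of enlarging the field of view by $(2\gamma/\pi)\log\log n$.

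The absence of a tail condition in $\mathscr A$ is used in the even-dimensional lower bound, where most of the mass lies at distance of order $D_n$ or more from $x$. We do not treat classes with prescribed tails, fields of view shrinking to a point, or adaptation to $\gamma$.

**3. Proofs.** By translation we take $x=0$. The letters $C,c$ denote positive constants independent of $n$ and $f$. They may depend on the parameters fixed in each construction.

The density of $Y_i$ is the even function $p=\bar Rf$, and $R^\#Rf(0)=\rho_Np(0)$. The projection theorem gives $\hat p(t)=\rho_N^{-1}\int\hat f(ts)\,ds$. By Fourier inversion, the Cauchy–Schwarz inequality and $|\hat p|\le1$,

$$f(0)=\frac{c_N}{2\pi}\int|t|^{N-1}\hat p(t)\,dt,\qquad \int(1+|t|)^{N-1}|\hat p(t)|^2e^{2\gamma|t|}dt\le C. \tag{11}$$

Hence $f(0)$, $p$, $p'$ and $p''$ are bounded uniformly on $\mathscr A$. Let $p_n$ be the entire function with Fourier transform $\hat p(t)I(|t|\le4T)$. By (11) and Cauchy–Schwarz, for $0\le j\le N-1$,

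$$\sup_{\mathbb R}|p^{(j)}-p_n^{(j)}|\le C/n,\qquad \sup_{|\operatorname{Im}z|\le\gamma}|p_n^{(j)}(z)|\le CT^{N/2}. \tag{12}$$

For even $N$, write $F_1(u)=(c_N/\pi)\operatorname{Re}\int_0^\infty t^{N-1}\varphi(t)e^{itu}dt$ and integrate by parts $N+1$ times. Since $F_T(u)=T^NF_1(Tu)$, this gives

$$|F_T(u)-b_Nu^{-N}|\le CT^{-1}|u|^{-N-1},\qquad u\ne0. \tag{13}$$

PROOF OF LEMMA 1. Put $w=1/y$. We identify a function of $y\in(0,\infty]$ that is constant on $(0,1]$ with a function of $\theta\in[0,\pi]$, through $w=\sin(\theta/2)$. Thus $\theta=0$ represents infinity, and $\theta=\pi$ represents the whole interval $(0,1]$.

Let $\Pi(w)=2q_N\int_0^{\min(w,1)}(1-t^2)^{m-3/2}dt$, so that $AI_{[-b,b]}(y)=\Pi(b/y)$. The function $\Pi$ is of class $C^{m-1}$ and is constant for $w\ge1$. For $0\le j\le m-1$ define

$$e_j=\partial_b^j\,\Pi(b/y)\big|_{b=1}=w^j\Pi^{(j)}(w).$$

By taking difference quotients, each $e_j$ is a uniform limit of linear combinations of the functions $AI_{[-b,b]}$ with $1/2\le b\le1$. Each $e_j$ is constant for $y\le1$ and vanishes at $\theta=0$.

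We claim that $1,e_0,\dots,e_{m-1}$ span $\mathscr V$. For $j\ge1$ and $w<1$, induction gives $\Pi^{(j)}(w)=(1-w^2)^{m-1/2-j}\pi_j(w)$. Here $\pi_j$ is a polynomial of degree at most $j-1$, with the parity of $j-1$, and $\pi_j(1)\neq0$. Therefore $e_j$ is $\sin\theta$ times a polynomial in $\cos\theta$ of degree at most $m-2$, which vanishes to exact order $m-1-j$ at $-1$. So $e_1,\dots,e_{m-1}$ span the same space as $\sin\theta,\dots,\sin(m-1)\theta$. Moreover $e_0=q_N\int_0^\theta\cos^{2m-2}(t/2)\,dt$ is a positive multiple of $\theta$ plus an element of that space. The claim follows.

Let $\chi_*(u)=b_Nu^{-N}I(|u|>1)$. Then $A\chi_*=0$ for $y\le1$, and for $y\ge1$ direct integration gives

$$A\chi_*=\frac{2q_Nb_N}{N-1}\,w(1-w^2)^{m-1/2}\ \in\ \frac{2^{2-N}q_Nb_N}{N-1}\sin m\theta+\mathscr V.$$

Since $(2m-2)!\,\rho_{2m-1}=2(4\pi)^{m-1}(m-1)!$, the uniform distance from $A\chi_*$ to $\mathscr V$ is $\kappa_N$. Subtracting from $\chi_*$ a constant and a suitable combination of the $I_{[-b,b]}$ proves (i).

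We turn to (ii). The derivative of an element of $\mathscr V$ is a cosine polynomial of degree at most $m-1$. By Rolle's theorem, a nonzero element of $\mathscr V$ has at most $m$ zeros in $[0,\pi]$. Thus $\mathscr V$ is a Haar space of dimension $m+1$.

Let $e$ be the difference between $A\chi_*$ and its best approximation in $\mathscr V$. By Chebyshev's alternation theorem [Cheney (1966), Chapter 3], $e$ takes the values $\pm\kappa_N$ alternately at $m+2$ points. Its derivative is a cosine polynomial of degree $m$, so at most $m$ of these points are interior. They are therefore

$$0=\theta_0<\theta_1<\dots<\theta_{m+1}=\pi.$$

Put $y_j=1/\sin(\theta_j/2)$ for $1\le j\le m$, and $Q(t)=\prod_{j=1}^m(t-y_j^2)$. For $|u|<1$ the function

$$(t-u^2)^{m-3/2}(t-1)^{-1/2}/Q(t)$$

is meromorphic off $[u^2,1]$ and is $O(|t|^{-2})$ at infinity. The residue theorem gives

$$\int_{t>u^2}(t-u^2)^{m-3/2}\xi(dt)=0,\qquad \xi(dt)=\frac{I(0<t<1)\,dt}{\pi\sqrt{1-t}\,Q(t)}+\sum_{j=1}^m\frac{\delta_{y_j^2}(dt)}{\sqrt{y_j^2-1}\,Q'(y_j^2)}.$$

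Let $\nu$ be the rotation invariant measure whose image under $v\mapsto|v|^2$ is $t^{m-1}\xi(dt)$. By (6), $\bar R\nu=0$ on $(-1,1)$. In the open unit ball, $\nu$ has a continuous density of constant sign.

Let $\nu_j$ be the mass of the sphere of radius $y_j$, let $\nu_{m+1}$ be the mass of the unit ball, and put $\nu_0=-\sum_{j\ge1}\nu_j$. We have $\int e_j(|v|)\,\nu(dv)=0$ for all $j\le m-1$. Hence the nonzero functional $g\mapsto\sum_j\nu_jg(\theta_j)$ annihilates $\mathscr V$.

Apply this functional to a nonzero $g\in\mathscr V$ that vanishes at all the points except two consecutive ones. Such a $g$ has the same strict sign at these two points. It follows that the $\nu_j$ alternate in sign. We may thus multiply $\nu$ by a real constant so that

$$\sum_j|\nu_j|=2,\qquad \sum_j\nu_je(\theta_j)=2\kappa_N.$$

Since $\sum_j\nu_j=0$, the positive and negative parts of $\nu$ have mass at most $1$. Also

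$$\int\chi_*\bar R\nu\,du=\sum_j\nu_j\,A\chi_*(\theta_j)=2\kappa_N.$$

It remains to identify the density $h$ of $\nu$ at the origin. The function $AF_T(|v|)$ has Fourier transform $\varphi(|\omega|/T)$, so it is a Schwartz approximate identity. Using (13) and the vanishing of $\bar R\nu$ on $(-1,1)$, we get

$$h(0)=\lim_{T\to\infty}\int F_T\,\bar R\nu\,du=\int\chi_*\,\bar R\nu\,du=2\kappa_N.\qquad\square$$

To verify Remark 2, scale to $r=1$. The last argument gives $f(0)-g(0)=\int(A\chi-\beta)(f-g)$. The values of $A\chi-\beta$ lie in an interval of length $2(\kappa_N+\varepsilon)$, which contains their limit $0$ at infinity. This proves the bound. Sharpness follows by mollifying and dilating the two parts of $\nu$.

PROOF OF THEOREM 1. We first collect the properties of the kernels. Part (iii) will be used for the lower bound.

LEMMA 2. (i) *Let $M$ be a positive integer, and let $g$ be entire with $|g|\le1$ on $|\operatorname{Im}z|\le\gamma$. Then $|\int G_Mg-g(0)|\le Ce^{-M\ell}$. For real $z\ge2a$, we have $|B_z|\le Ce^{M\ell}$ and*

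$$\Big|\int B_zg-g(z)\Big|\le C\exp\big(-cMe^{-\pi z/2\gamma}\big).$$

(ii) *We have $G_\mu\in C^{N-1}(\mathbb R)$. Put $\tau=\mu\Theta'(0)$ and let $\mu\to\infty$. Then $|G_\mu^{(2N-2)}(0)|\sim\tau^{2N-1}/(\pi(2N-1))$. Uniformly over functions $g$ with $|g(u)-g(0)|\le Cu^2$ on $[-a,a]$,*

$$\int\big(G_\mu^{(N-1)}\big)^2g=\frac{\tau^{2N-1}}{\pi(2N-1)}\big\{g(0)(1+o(1))+O(1/\tau)\big\}.$$

(iii) *If $\mu-1/2$ is an integer, the restriction of $G_\mu$ to $[-a,a]$ extends to an even analytic function $\tilde G_\mu$ on $|\operatorname{Im}z|<\gamma$. It is real on $\mathbb R$ and satisfies $|\tilde G_\mu(z)|\le Ce^{\mu\ell}e^{-(\operatorname{Re}z)^2/2}$.*

PROOF. (i) The function $W=e^{iM\Theta}$ is real on $\mathbb R\setminus[-a,a]$. By reflection it is analytic and bounded in the strip $|\operatorname{Im}z|<\gamma$ slit along $[-a,a]$. Its jump across the slit is $2i\sin M\Theta$, and $|W|=e^{-M\ell}$ on the edges of the strip.

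Let $\Gamma(\zeta)$ be either $\varpi(\zeta)$ or, for real $z$, $e^{-(\zeta-z)^2}$. For $z$ off the slit with $|\operatorname{Im}z|\le\gamma/2$, Cauchy's formula gives

$$g(z)\Gamma(z)W(z)=\int_{-a}^a g(u)\Gamma(u)\frac{\sin M\Theta(u)}{\pi(u-z)}\,du+O(e^{-M\ell}).$$

Take the first choice and let $z\to0$ along the positive imaginary axis. Dominated convergence gives the assertion on $G_M$.

With the second choice, divide by $W(z)$. The error becomes $O(e^{-M(\ell-\operatorname{Im}\Theta(z))})$. Writing $w_z=\tanh(\pi z/2\gamma)$, we have

$$\ell-\operatorname{Im}\Theta(z)=\frac\pi K\int_{w_z}^1\frac{dw}{\sqrt{(w^2-k^2)(1-w^2)}}\ge\frac\pi K\sqrt{1-w_z^2}\ge\frac\pi Ke^{-\pi z/2\gamma}.$$

The bound on $|B_z|$ follows from $\operatorname{Im}\Theta\le\ell$.

(ii) The function $\Theta$ extends analytically near $0$. Hence $\tau^{-1}G_\mu(y/\tau)$, continued to complex $y$, converges to $\sin y/(\pi y)$ locally uniformly with all its derivatives. This gives the value at the origin.

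On $(-a,a)$, $\Theta'$ is $(a^2-u^2)^{-1/2}$ times a function analytic on $[-a,a]$. Thus the $j$th derivative of $\sin\mu\Theta(u)$ is at most $C\mu^j(a-|u|)^{-j}$ in absolute value. By Leibniz's rule,

$$|G_\mu^{(j)}(u)|\le C\tau^j(a-|u|)^{N-j}/|u|,\qquad 1/\tau\le|u|<a,\quad j\le N-1.$$

So $G_\mu\in C^{N-1}(\mathbb R)$, and $J_\mu(y)=\tau^{-N}G_\mu^{(N-1)}(y/\tau)$ satisfies $|J_\mu(y)|\le C/(1+|y|)$. Dominated convergence and Plancherel's formula give

$$\int J_\mu^2\to\frac1{2\pi}\int_{-1}^1t^{2N-2}dt=\frac1{\pi(2N-1)}.$$

Finally, $\int_{|y|\le a\tau}J_\mu^2(y)(y/\tau)^2dy=O(1/\tau)$.

(iii) For half-integer $\mu$, $\sin\mu\Theta$ is real on the whole real axis, because $\sin(\mu(\pm\pi+it))=\pm\sin(\mu\pi)\cosh\mu t$. It therefore extends by reflection to the whole strip, where it is odd and bounded by $e^{\mu\ell}$. By the maximum principle, its quotient by $z$ is bounded by $Ce^{\mu\ell}$. $\square$

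Let $N$ be odd. By (11), $f(0)=(-1)^{(N-1)/2}c_Np^{(N-1)}(0)$. After integration by parts, the absolute bias of (9) is

$$c_N\Big|\int G_Mp^{(N-1)}-p^{(N-1)}(0)\Big|.$$

We use (12), the bound $\int|G_M|\le CM$, and Lemma 2(i) for $p_n^{(N-1)}$. They show that the bias is $O(T^{N/2}n^{-1/2})$.

By (8), $\tau=M\Theta'(0)\sim\Lambda(a)T$. Lemma 2(ii) with $g=p$ bounds the variance by

$$(1+o(1))\Lambda(a)^{2N-1}\psi_n^2(f)+O(T^{2N-2}/n).$$

By (2), $T^{2N-2}/n=o(\psi_n^2(f))$ uniformly on $\mathscr A_n$. It remains to take $a<r_\infty$ with $\Lambda(a)$ close enough to $\Lambda(r_\infty)$.

Now let $N$ be even. From (11), Plancherel's formula, (13) and the boundedness of $p'$,

$$\Big|\int F_Tp-f(0)\Big|^2\le\frac{CT^{N-1}}n,\qquad \frac1n\int F_T^2p\le(1+\varepsilon)^{2N-1}\psi_n^2(f)+\frac{CT^{2N-2}}n. \tag{14}$$

This settles the case $r_n=\infty$, so suppose $r_n<\infty$.

We have $|B_z|\le Cn^{1/4}$, so $\tilde p(z)$ has variance $O(n^{-1/2})$. For $r_n\le z\le d_n$,

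$$Me^{-\pi(z-u_n)/2\gamma}\ge c(\log\log n)^2.$$

By (12) and Lemma 2(i), applied to $p_n(\cdot+u_n)$, the bias of $\tilde p(z)$ is at most

$$CT^{N/2}e^{-c(\log\log n)^2}+Cn^{-3/4}.$$

Hence $\mathrm E_f(\tilde p(z)-p(z))^2\le C(\log n)^{-2}$ on this interval.

On the same interval $|\Delta_n|\le Cr_n^{-N}$, and $D_n/r_n\le C\log\log n$. Replacing $\tilde p$ by $p$ in (10) therefore makes an error whose $L_2$ norm is at most

$$Cr_n^{-N}\,\frac{\log\log n}{\log n}=o(D_n^{-N}).$$

After this replacement, since $\Delta_n=0$ for $|u|>d_n$, the expectation of (10) is

$$\int_{|u|\le r_n}F_Tp+\int_{|u|>r_n}b_Nu^{-N}p-\int\chi_np.$$

By (13), the sum of the first two terms differs from $\int F_Tp$ by at most $CT^{-1}r_n^{-N-1}=o(D_n^{-N})$. By Lemma 1(i),

$$\Big|\int\chi_np\Big|=d_n^{-N}\Big|\int A\chi(|v|/d_n)f(v)\,dv\Big|\le(\kappa_N+\varepsilon)d_n^{-N}.$$

The terms of (10) involving $\chi_n(Y_i)$ and $n_0$ have standard deviation $O(d_n^{-N}n^{-1/2})$. We combine these bounds with (14) and $d_n\sim D_n$. Uniformly on the whole class $\mathscr A$,

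$$\begin{aligned}\big(\mathrm E_f(f_n^*-f(0))^2\big)^{1/2}\le{}&\big\{(1+\varepsilon)^{2N-1}\psi_n^2(f)+(\kappa_N+\varepsilon)^2D_n^{-2N}\big\}^{1/2}\\&+o(D_n^{-N})+O(T^{N-1}n^{-1/2}).\end{aligned} \tag{15}$$

On $\mathscr A_n$ both remainders are $o(\Psi_n(f))$. Taking $\varepsilon$ small completes the proof. $\square$

PROOF OF THEOREM 2. We construct a family with two parameters. A continuous parameter accounts for the variance. In even dimension, a sign accounts for what the interior data cannot distinguish.

Let $f_\sigma$ be the Cauchy density with $\hat f_\sigma(\omega)=e^{-\sigma|\omega|}$. It is proportional to $(\sigma^2+|v|^2)^{-(N+1)/2}$, and its projections equal $p_\sigma(u)=\sigma/(\pi(\sigma^2+u^2))$. Since $\|f_\sigma\|_\gamma\to0$ as $\sigma\to\infty$, we can fix $\sigma$ with $\|f_\sigma\|_\gamma^2\le L/4$. Put $\Lambda_*=\Lambda(r_\infty)$ for odd $N$, and $\Lambda_*=1$ for even $N$.

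LEMMA 3. *For every $\delta\in(0,1)$ there are $\varepsilon>0$, $a\in(0,\infty]$ and real radial Schwartz functions $h_n$, with projections $H_n$, such that for large $n$:*

(a) *$a\ge r_n$ and $\int h_n=\int_{-a}^aH_n=0$;*

(b) *$\|h_n\|_\gamma+\sup|h_n|/f_\sigma\le n^{1/2-\varepsilon}$;*

(c) *$I_n=\int_{-a}^aH_n^2/p_\sigma\ge1$ and $h_n(0)^2/I_n\ge(1-\delta)V_Np_\sigma(0)(\Lambda_*T)^{2N-1}$.*

PROOF. Suppose first that $N$ is even or $r_\infty=\infty$, so that $\Lambda_*=1$. Take $a=\infty$ and $\tau=(1-4\varepsilon)T$. Define $\hat h_n(\omega)=\phi(|\omega|/\tau)$, where $\phi$ is smooth, even and compactly supported in $\{0<|t|<1\}$. Then (a) holds. So does (b), because

$$\|h_n\|_\gamma\le C\tau^{N/2}n^{1/2-2\varepsilon},\qquad |h_n|\le C\tau^Nf_\sigma.$$

Moreover

$$h_n(0)=\frac{c_N\tau^N}{2\pi}\int|t|^{N-1}\phi(t)\,dt,\qquad I_n\sim\frac{\tau}{2\pi p_\sigma(0)}\int\phi^2.$$

We obtain (c) by taking $\varepsilon$ small and $\phi$ close in $L_2$ to $|t|^{N-1}I(|t|\le1)$.

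Suppose now that $N$ is odd and $r_\infty<\infty$. Fix $a>r_\infty$ and $\gamma'>\gamma$, and carry out the construction (7) with $\gamma'$ in place of $\gamma$. Choose a half-integer $\mu$ with $\mu\ell=(1/2-2\varepsilon)\log n+O(1)$. Put

$$H_n=\tilde G_\mu^{(N-1)},\qquad \hat h_n(\omega)=\hat H_n(|\omega|).$$

Property (a) holds because $\tilde G_\mu^{(N-2)}$ vanishes at $\pm a$ and at infinity.

By Lemma 2(iii) and Cauchy's estimates, $e^{-\mu\ell}H_n$ stays bounded in the Schwartz space. A shift of the contour gives $|\hat H_n(t)|\le Ce^{\mu\ell-\gamma''|t|}$ for a fixed $\gamma''\in(\gamma,\gamma')$. Thus $\|h_n\|_\gamma$ and $\sup|h_n|$ are $O(e^{\mu\ell})$. The radial inversion formula in odd dimension reads

$$h_n(v)=\Big(-\frac1{2\pi y}\frac d{dy}\Big)^{(N-1)/2}H_n(y),\qquad y=|v|.$$

It gives $|h_n|\le Ce^{\mu\ell}f_\sigma$ for $|v|\ge1$. This proves (b).

Finally, $|h_n(0)|=c_N|G_\mu^{(2N-2)}(0)|$. Lemma 2(ii) with $g=1/p_\sigma$ yields $I_n\to\infty$ and

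$$\frac{h_n(0)^2}{I_n}\sim V_Np_\sigma(0)\tau^{2N-1}.$$

By (8),

$$\frac\tau T\to(1-4\varepsilon)\frac\gamma{\gamma'}\operatorname{AGM}\Big(1,\coth\frac{\pi a}{2\gamma'}\Big).$$

This limit is arbitrarily close to $\Lambda_*$ for suitable $\varepsilon,a,\gamma'$. $\square$

LEMMA 4. *Let $N$ be even, $r_n<\infty$ and $\gamma'>\gamma$. There are continuous radial probability densities $g_+,g_-$, depending on $n$, such that $\|g_\pm\|_\gamma\to0$, $\bar Rg_\pm(0)\to0$, and*

$$\int_{-r_n}^{r_n}|\bar Rg_+-\bar Rg_-|\le Cn^{-4},\qquad g_+(0)-g_-(0)\ge\big(2\kappa_N(\gamma/\gamma')^N-o(1)\big)D_n^{-N}.$$

PROOF. Let $\Omega$ be the probability density proportional to $\exp(-\cosh(\pi|v|/2\gamma'))$. For real $b$, the function $\cosh(\pi\sqrt{z^2+b^2}/2\gamma')$ is entire in $z$. We also have

$$|\operatorname{Im}\sqrt{z^2+b^2}|\le|\operatorname{Im}z|,\qquad (\operatorname{Re}\sqrt{z^2+b^2})^2\ge\operatorname{Re}z^2+b^2.$$

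So the contour can be shifted in one coordinate by any fixed $\gamma''\in(\gamma,\gamma')$. Since $\Omega$ is radial, this gives $|\hat\Omega(\omega)|\le Ce^{-\gamma''|\omega|}$.

Put $D=r_n+(2\gamma'/\pi)\log(10\log n)$. For $|v|\ge D-r_n$ the hyperbolic cosine is at least $5\log n$. Hence

$$\int_{|v|\ge D-r_n}\Omega(v)\,dv\le Cn^{-4}. \tag{16}$$

Let $\nu_\pm$ be the two parts of the measure in Lemma 1(ii), and let $\nu_\pm^D$ be their images under $v\mapsto Dv$. Define

$$g_\pm=\Omega*\nu_\pm^D+\big(1-\nu_\pm(\mathbb R^N)\big)f_{n^4D}.$$

The Fourier transforms of $\nu_\pm$ vanish at infinity, and $D\to\infty$. Dominated convergence therefore gives $\|g_\pm\|_\gamma\to0$ and $\bar Rg_\pm(0)\to0$.

The projection of $\Omega*(\nu_+^D-\nu_-^D)$ is the convolution of the projections of its two factors. The second of these has $L_1$ norm at most $2$ and vanishes on $(-D,D)$. By (16), the convolution has $L_1$ norm $O(n^{-4})$ on $[-r_n,r_n]$. The projection of $f_{n^4D}$ gives this interval mass at most $n^{-4}$.

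Finally, $D^N\Omega(D\,\cdot)$ is an approximate identity, so

$$D^N\big(g_+(0)-g_-(0)\big)=\int D^N\Omega(Dv)\,\nu(dv)+O(n^{-4N})\to2\kappa_N.$$

Since $D\le(\gamma'/\gamma+o(1))D_n$, the lemma follows. $\square$

By passing to subsequences, we may assume that the $r_n$ are all finite or all infinite. If $N$ is even and they are finite, fix $\eta\in(0,1)$. In all other cases put $\eta=1$ and omit $g_\pm$. Consider

$$f_{\pm,\lambda}=\eta f_\sigma+(1-\eta)g_\pm+\lambda h_n,\qquad |\lambda|\le\lambda_n=n^{-1/2+\varepsilon/2}.$$

Lemma 3(b) gives $|\lambda h_n|\le n^{-\varepsilon/2}f_\sigma$, hence also $|\lambda H_n|\le n^{-\varepsilon/2}p_\sigma$. For large $n$, the $f_{\pm,\lambda}$ are therefore positive densities with norm at most $\sqrt L/2+o(1)$. Their projections satisfy, uniformly in $\lambda$,

$$p_{\pm,\lambda}\ge(1-o(1))\,\eta p_\sigma,\qquad p_{\pm,\lambda}(0)=(1+o(1))\,\eta p_\sigma(0).$$

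Thus they belong to $\mathscr A_n$. Put

$$s_n^2=\eta V_Np_\sigma(0)(\Lambda_*T)^{2N-1}/n.$$

Uniformly over the family, $\Psi_n^2(f_{\pm,\lambda})$ is equivalent to $s_n^2$ for odd $N$, and to $s_n^2+\kappa_N^2D_n^{-2N}$ for even $N$.

All these densities are radial, so $S_i$ is uniform and independent of $Y_i$. By Lemma 4, the laws of the recorded sample under $f_{+,\lambda}$ and $f_{-,\lambda}$ are within $Cn^{-3}$ in total variation.

Write $f_{\pm,\lambda}(0)=m(\lambda)\pm b$. Here $m$ is affine with slope $h_n(0)$, and $b$ does not depend on $\lambda$. Projecting $\bar f_n$ onto a fixed bounded interval containing all values $f(0)$, $f\in\mathscr A$, does not increase its risk. We may therefore assume it bounded, and then

$$\frac12\sum_\pm\mathrm E_{\pm,\lambda}\big(\bar f_n-f_{\pm,\lambda}(0)\big)^2\ge\mathrm E_{+,\lambda}\big(\bar f_n-m(\lambda)\big)^2+b^2-Cn^{-3}. \tag{17}$$

To bound the first term, enlarge the radius of the field of view to $a$. By Lemma 3(a), the probability of a loss does not depend on $\lambda$. The Fisher information of one observation is then

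$$\int_{-a}^aH_n^2/p_{+,\lambda}\le(1+o(1))I_n/\eta.$$

Give $\lambda$ the prior density $\lambda_n^{-1}\cos^2(\pi\lambda/2\lambda_n)$ on $[-\lambda_n,\lambda_n]$. Its Fisher information is $\pi^2\lambda_n^{-2}=o(n)$.

The van Trees inequality [Gill and Levit (1995)] bounds the Bayes quadratic risk for an affine function of $\lambda$ from below. The bound is the squared slope divided by the sum of the mean sample information and the prior information. By Lemma 3(c), the prior mean of the first term on the right of (17) is thus at least

$$\frac{h_n(0)^2}{(1+o(1))\,nI_n/\eta+\pi^2\lambda_n^{-2}}\ge(1-\delta-o(1))\,s_n^2.$$

Since $n^{-3}=o(s_n^2)$ and $\delta$ is arbitrary, this proves the theorem when $\eta=1$.

In the remaining case, Lemma 4 gives

$$b^2\ge\big((1-\eta)^2(\gamma/\gamma')^{2N}-o(1)\big)\kappa_N^2D_n^{-2N}.$$

The lower limit in the theorem is then at least $\min\{1-\delta,\ (1-\eta)^2(\gamma/\gamma')^{2N}\}$. Let $\delta\to0$, $\eta\to0$ and $\gamma'\downarrow\gamma$. $\square$

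PROOF OF THE COROLLARY. Part (i) follows from Theorems 1 and 2.

For even $N$ we use $\psi_n^2(f)\le CT^{2N-1}/n$ on $\mathscr A$. In (ii) this is $o(D_n^{-2N})$. The upper bound then follows from (15), and the lower bound from Theorem 2.

In (iii), if $\alpha_nt_n\to\infty$, then $\Psi_n/\psi_n\to1$ uniformly on $\mathscr A_n$, so $\mathcal R_n\to1$. If $t_n$ is bounded along a subsequence, then $\Psi_n^2\ge(1+c)\psi_n^2$ on $\mathscr A_n$ along that subsequence. Theorem 2 then gives $\limsup\mathcal R_n\ge1+c$. $\square$
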